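# Pessimism Is Harder than Exploration: The Computational Price of Safe Offline RL in Softmax Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Model-based pessimism gives offline RL two guarantees: the learned policy is never worse than a given baseline, and it competes with the policies that the data cover. We determine the running time these guarantees require when transitions are a softmax of known features, the logits are bounded by $B$, and planning is easy. In this setting, fitting the model, learning online, and learning offline from data known to have full coverage all take polynomial time. Polynomially many trajectories also suffice for both guarantees. Nevertheless, the time needed to attain them is $\exp(\tilde\Theta(B^{1/3}))$.

The upper bound is unconditional and improves on the $\exp(\Theta(B))$ cost of confidence-ellipsoid methods. The lower bound applies to every algorithm, assuming that Learning With Errors (LWE) is exponentially hard. The standard LWE assumption already rules out polynomial time. Under it, an efficient learner that is always safe can be forced to give up almost all improvement, even when the logging policy is known, is uniform, and covers every policy.

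## 1 Introduction

Offline reinforcement learning (RL) chooses a policy using logs of past decisions. Logs rarely cover everything a new policy might do, so the learner must decide which of its own predictions to trust.

Pessimism is the standard answer. The learner keeps every model that fits the data and optimizes against the worst one. This competes with any covered policy (Uehara and Sun, 2022). ARMOR (Xie et al., 2022) takes the worst case of the *difference* from a baseline, following Cheng et al. (2022). It thereby also achieves robust policy improvement (RPI): its output is no worse than an arbitrary baseline, whatever the data cover.

These results are statistical, and their inner optimization is nonconvex. Implementations replace it with ensembles (Kidambi et al., 2020; Yu et al., 2020) or adversarial gradient steps (Rigter et al., 2022; Bhardwaj et al., 2023), to which the theorems do not apply. Pessimism is efficient for linear models (Jin et al., 2021). This leaves a basic question:

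> *If a model class is easy to fit and easy to plan in, can the guarantees of pessimism be obtained efficiently?*

In this work we show that the answer is no under LWE, already for a single softmax layer, and we find the true cost. The table summarizes the results for logits bounded by $B$.

| Task | Trajectories | Time |
|---|---|---|
| Online RL | polynomial | polynomial |
| Offline RL, full coverage promised | polynomial | polynomial |
| ARMOR's guarantees, fastest algorithm | $\exp(\tilde O(B^{1/3}))$ | $\exp(\tilde\Theta(B^{1/3}))$ |
| ARMOR's guarantees, sample-efficient algorithms | polynomial | $\exp(\tilde\Omega(B^{1/2}))$ |

The two lower bounds assume exponential hardness of LWE. They allow model-free algorithms and history-dependent output policies. They also apply to the usual single-policy coverage guarantee, which has no baseline.

To our knowledge, this is the first computational separation between partial and full coverage in a standard RL model class. Earlier lower bounds for offline RL are statistical and concern value-function classes (Foster et al., 2022; Jia et al., 2024; Liu et al., 2026). Golowich et al. (2024) separate exploration from supervised learning, whereas exploration is easy in our class. Confidence-ellipsoid methods for softmax likelihoods pay a factor exponential in the logit range, in either a leading or a lower-order term (Hwang and Oh, 2023; Zhu et al., 2023; Li et al., 2024).

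The closest precedent is classification with abstention under distribution shift (Goldwasser et al., 2020; Klivans et al., 2024). Kalai and Kanade (2021) give evidence that this is harder than ordinary learning. We also borrow two tools from learning theory:

- one-sided Chebyshev approximation (Klivans and Servedio, 2008; Kanade and Thaler, 2014);
- the expression of lattice decryption through quadratic thresholds (Klivans and Sherstov, 2009).

Used directly, these tools suggest the exponent $B^{1/2}$. The exponent $B^{1/3}$ appears because additional data make the approximation problem easier.

Finally, we discuss what the lower bound means for safe policy improvement. The hard step is recognizing that the data cover a policy, and it remains hard when they do.

## 2 Preliminaries

**Markov Decision Process.** We consider episodes of $H$ steps, with $A$ actions and a finite but arbitrarily large state space. States include the step index. The initial state $x$ is drawn from an unknown distribution.

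Each pair $z=(s,a)$ has a known list of successors $s'$, with known features $\phi(z,s')\in\mathbb R^d$ satisfying $\|\phi\|_1\le1$. For $B\ge 1$, the model class is

$$P_\theta(s'\mid z)\propto\exp\langle\theta,\phi(z,s')\rangle,\qquad \theta\in\Theta=[-B,B]^d .$$

Rewards $r(z,s')\ge0$ are known and sum to at most $1$ along every path. Policies may depend on the history. We write $V^\pi(x)$ for the value of $\pi$ from $x$, and $J(\pi)=\mathbb E V^\pi(x)$. We write $\nu_x^\pi$ for the law of $(s_h,a_h)$ under $\pi$ from $x$, with $h$ uniform on $\{1,\dots,H\}$.

**Offline RL.** The learner receives independent trajectories from a behavior policy $\pi_b$, which may be unknown. It also receives a Markov baseline $\pi_{\rm ref}$. Let $\mu=\mathbb E\,\nu_x^{\pi_b}$ and $\|g\|_\mu^2=\mathbb E_\mu g^2$.

**Assumption 1 (Realizability).** The true transitions are $P_{\theta^\star}$ for some $\theta^\star\in\Theta$.

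**Assumption 2 (Easy planning).** From any one initial state, the successor lists lead to at most $S$ states in total.

Under Assumption 2, dynamic programming plans in any given model as soon as $x$ is observed. The assumption implies $H<S$, and it holds for contextual MDPs (Modi and Tewari, 2020). It does not limit the number of initial states.

Successor lists, features, rewards and the baseline are available as subroutines. We describe algorithms in exact arithmetic; polynomially many bits of precision suffice. The notation $\tilde O,\tilde\Omega,\tilde\Theta$ hides polylogarithmic factors in all parameters.

## 3 Chebyshev Adversarial Penalties (CHAP)

CHAP fits one model and replaces ARMOR's adversarial *model* with an adversarial *penalty*. The penalties form a convex set that contains an approximate upper bound on the fitted model's error. This makes relative pessimism a convex problem.

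The inputs are a coverage level $C\ge1$ and parameters $\varepsilon,\delta\in(0,1)$. Set

$$\ell=\ln\frac{100BdSAC}{\varepsilon\delta},\qquad \gamma=\frac{\varepsilon}{60S^2C},\qquad \Lambda=\frac{10H^2C}{\varepsilon},\qquad G=4B^{1/3}\ell^{4/3},$$

$$k=\Big\lceil\sqrt{B/G}\,\log_2(2/\gamma)\Big\rceil,\qquad R=S(2k+2)^{3/2}d^k\big(16B^2/\gamma^2+121^k\big),$$

$$\varepsilon_0=\Big(\frac{\varepsilon e^{-5G}}{60\Lambda R}\Big)^2,\qquad N=\Big\lceil d\Big(\frac{3B}{\delta\varepsilon_0}\Big)^2\Big\rceil .$$

---

**Algorithm 1: CHAP**

**Input:** $2N$ trajectories and $\pi_{\rm ref}$. From each trajectory, keep the initial state and one uniformly chosen transition.

1. **Fit.** Run projected gradient descent over $\Theta$ on the log-loss of the first $N$ transitions. Let $\hat\theta$ be the average iterate. Hats denote quantities in this model.

2. **Build penalties.** For each $z$, let $s^\circ$ be a most probable successor under $\hat\theta$, and put $\psi(z,s')=\frac12(\phi(z,s')-\phi(z,s^\circ))$. Call $s'$ *likely* if $2\langle\hat\theta,\psi(z,s')\rangle\ge-3G$, and *unlikely* otherwise. Define
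$$\Phi(z)=\frac1{S(2k+2)}\Big(\sum_{s'\text{ likely}}\psi^{\otimes2},\ \Big(\sum_{s'\text{ unlikely}}\psi^{\otimes j}\Big)_{j=0}^{2k}\Big),\qquad g_w=\langle w,\Phi\rangle,$$
$$F_x(\pi,w)=\hat V^\pi(x)-\hat V^{\pi_{\rm ref}}(x)-H\big\langle\hat\nu_x^\pi+\hat\nu_x^{\pi_{\rm ref}},g_w\big\rangle .$$

3. **Play.** Let $(x_i,z_i)_{i\le N}$ come from the remaining trajectories, and set $w_1=0$. For $i=1,\dots,N$:
   - For any $x$, let $\sigma_i$ maximize $F_x(\cdot,w_i)$ by planning with reward $r-g_{w_i}$. Put $b_i(x)=\mathbf 1\{F_x(\sigma_i,w_i)>0\}$.
   - Let $\pi_i$ follow $\sigma_i$ when $b_i(x)=1$, and $\pi_{\rm ref}$ otherwise.
   - Obtain $w_{i+1}$ by a gradient step of size $1/(4\Lambda\sqrt N)$, projected onto $\{\|w\|_2\le R\}$, on the convex function
$$f_i(w)=b_i(x_i)F_{x_i}(\sigma_i,w)+\Lambda g_w(z_i)^2 .$$

4. **Test.** Let $\Psi=\frac1N\sum_if_i(w_i)$. If $\Psi\ge0.4\varepsilon$, output the uniform mixture $\hat\pi$ of $\pi_1,\dots,\pi_N$. Otherwise output $\hat\pi=\pi_{\rm ref}$.

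---

We state coverage relative to a set of initial states. This allows improvement on part of the population when the baseline is uncovered elsewhere.

**Definition 1 (Single-policy concentrability).** For a set $E$ of initial states, let
$$C_E(\pi)=\sum_z\frac{\big(\mathbb E[\mathbf 1_E(x)\nu_x^\pi(z)]\big)^2}{\mu(z)} .$$
We write $C(\pi)$ when $E$ contains all initial states.

The coefficient $C(\pi)$ is at most the usual bound $\|\mathbb E\nu_x^\pi/\mu\|_\infty$ on the density ratio.

**Theorem 1 (Absolute performance).** Under Assumptions 1 and 2, the sample size and running time of CHAP are
$$\exp\big(O(B^{1/3}\ell^{4/3})\big),$$
as is the time to execute its output. With probability at least $1-\delta$, the following holds simultaneously for all policies $\pi^\dagger$ and sets $E$ with $C_E(\pi^\dagger),C_E(\pi_{\rm ref})\le C$:
$$J(\hat\pi)-J(\pi_{\rm ref})\ \ge\ \mathbb E\big[\mathbf 1_E(x)\big(V^{\pi^\dagger}(x)-V^{\pi_{\rm ref}}(x)\big)\big]-\varepsilon .$$
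In particular, $J(\hat\pi)\ge J(\pi^\dagger)-\varepsilon$ whenever $C(\pi^\dagger),C(\pi_{\rm ref})\le C$.

**Theorem 2 (Robust strong policy improvement).** On the same event, $J(\hat\pi)\ge J(\pi_{\rm ref})$. This holds for any baseline, behavior policy and choice of $C$ and $\varepsilon$, with no coverage assumption.

The exponent comes from a trade-off. With $e^{O(G)}$ samples, an unlikely successor typically has true relative logit below $-2G$ on the data distribution. To trust the model elsewhere, it is enough to certify that this logit stays below $-G$. A polynomial of degree $\tilde O(\sqrt{B/G})$ separates these two cases on $[-2B,2B]$. The total cost is $\exp(\tilde O(G+\sqrt{B/G}))$, which is smallest near $G=B^{1/3}$.

## 4 The Price of Robust Policy Improvement

### 4.1 Which tasks are easy?

Neither estimation nor exploration explains the cost in Theorem 1.

**Proposition 3.** Under Assumptions 1 and 2, the following hold, where "polynomial" refers to $d,B,S,A,C,1/\varepsilon,1/\delta$.

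1. If $C(\pi)\le C$ for every policy, then planning in the fitted model has expected suboptimality at most $\varepsilon$, using polynomial time.
2. With online interaction, expected suboptimality at most $\varepsilon$ is attainable in polynomial time.
3. With unlimited computation, polynomially many trajectories suffice for the performance guarantees of Theorems 1 and 2.

### 4.2 Can a safe learner be faster?

**Setup.** Let $q\in[n^2,2n^2]$ be prime. An *LWE sample* with secret $\kappa\in\mathbb Z_q^n$ is $(a,\langle a,\kappa\rangle+\xi\bmod q)$. Here $a$ is uniform in $\mathbb Z_q^n$, and $\xi$ is a centered Gaussian of standard deviation $q/n$, rounded to an integer.

A *distinguisher* may draw any number of samples. It must tell LWE samples with a uniformly random secret from uniform samples, with advantage at least $1/10$.

- The *standard LWE assumption* says that no distinguisher runs in polynomial time.
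- The *exponential LWE assumption* says that every distinguisher needs time $2^{\tilde\Omega(n)}$.

Regev (2009) gives a quantum reduction from worst-case lattice problems to this problem. The best known attacks take exponential time.

We call $J(\pi)-J(\pi_{\rm ref})$ the *gain* of $\pi$.

**Theorem 4 (Hardness of safe improvement).** Let $n$ be large, and let $L$ be an integer with $\log_2n\le L\le n$. There are two families of instances satisfying Assumptions 1 and 2, with
$$A=2,\qquad d,S=O(n^2\log^2n),\qquad B=\Theta(Ln^2\log^2n).$$
Each family consists of an instance $I_{\rm null}$ and instances $I_\kappa$ for $\kappa\in\mathbb Z_q^n$. These share their successor lists, features, rewards and baseline, all computable in time $\mathrm{poly}(n)$.

- **Family I** has $H=1$ and gap $\Delta=1/4$. In $I_{\rm null}$, logging is uniform and every policy has density ratio at most $2$.
- **Family II** has $H=L+1$ and gap $\Delta=1/(H+1)$. Logging is uniform in every instance, and the learner may know this. In $I_{\rm null}$, every policy has density ratio at most $2H$.

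In $I_{\rm null}$, some policy has gain $(1-o(1))\Delta$, and both it and the baseline have density ratio at most $2$. In each $I_\kappa$, some policy with nonnegative gain has density ratio at most $4$.

Fix either family. Suppose a learner uses at most $2^{L/2}$ trajectories and time $t$, including one execution of its output. Suppose also that:

1. on $I_{\rm null}$, its gain is at least $0.9\Delta$ with probability at least $0.9$;
2. on every $I_\kappa$, its gain is at least $-0.1\Delta$ with probability at least $0.9$.

Then there is an LWE distinguisher running in time $t\cdot\mathrm{poly}(n)$.

**Corollary 5.** Take $\varepsilon=\Delta/20$ and $\delta=0.1$. Consider a learner that achieves either

- RPI, together with $J(\hat\pi)\ge J(\pi^\dagger)-\varepsilon$ whenever $C(\pi^\dagger),C(\pi_{\rm ref})\le2$; or
- $J(\hat\pi)\ge J(\pi^\dagger)-\varepsilon$ whenever $C(\pi^\dagger)\le4$.

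Under standard LWE, it does not run in polynomial time. Under exponential LWE, it needs time $\exp(\tilde\Omega(B^{1/3}))$. If it uses polynomially many trajectories, it needs time $\exp(\tilde\Omega(B^{1/2}))$.

On these instances $\ell=O(\log B)$, so Theorem 1 is optimal up to logarithmic factors in the exponent.

**Having coverage differs from recognizing it.** On $I_{\rm null}$, planning in the fitted model is near-optimal by Proposition 3. An efficient safe learner cannot follow that plan, because it cannot rule out $I_\kappa$. Family II shows that logged action probabilities do not remove this obstacle.

**Fitting and planning cannot implement pessimism.** Maximum likelihood in this class is a convex program on any dataset, real or synthetic. Under LWE, no polynomial-time combination of model fits, ensembles, planning calls and adversarial gradient steps has ARMOR's guarantees throughout the class.

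**Scope.** The lower bound is conditional and concerns worst-case instances. The upper bound uses Definition 1, which can exceed the class-dependent coefficient of Xie et al. (2022). The lower bound therefore covers their coefficient, but we do not prove a matching upper bound for it. We also leave open whether the exponent $1/2$ is tight for sample-efficient learners.

# Appendix

## A Proofs for Section 3

### A.1 Technical Tools

Let $\eta(z)=\mathrm{TV}(P_{\theta^\star}(\cdot\mid z),P_{\hat\theta}(\cdot\mid z))$. Let $\tau^\pi(x)$ be the total variation distance between the trajectory laws of $\pi$ from $x$ in the two models.

**Lemma 6 (Simulation lemma).** For every $\pi$ and $x$,
$$|V^\pi(x)-\hat V^\pi(x)|\le\tau^\pi(x)\le H\min\{\langle\nu_x^\pi,\eta\rangle,\langle\hat\nu_x^\pi,\eta\rangle\}.$$

*Proof.* Returns lie in $[0,1]$, which gives the first inequality. For the second, couple the two trajectories maximally at each step. They first separate at step $h$ with probability $\mathbb E[\mathbf 1\{\text{equal so far}\}\eta(z_h)]$. This is at most the expectation of $\eta(z_h)$ in either model. Sum over $h$. ∎

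**Lemma 7 (Online gradient descent; Zinkevich, 2003).** Let $\mathcal W$ be a closed convex set that contains $0$ and lies in the Euclidean ball of radius $\rho$ about $0$. Let $f_1,\dots,f_N$ be convex and possibly adaptively chosen, with gradients of norm at most $\Gamma$. Projected gradient descent from $0$ with step $\rho/(\Gamma\sqrt N)$ satisfies
$$\sum_i\big(f_i(w_i)-f_i(w)\big)\le\rho\Gamma\sqrt N\qquad\text{for all }w\in\mathcal W.$$

**Lemma 8 (Separating polynomial).** If $G\le B$, there is a polynomial $p$ of degree $k$ such that:

1. $|p|\le\gamma$ on $[-2B,-2G]$;
2. $p\ge1$ on $[-G,\infty)$;
3. $p(2By)^2=\sum_{j\le2k}c_jy^j$ with $\sum_j|c_j|\le121^k$.

*Proof.* Take $p(\lambda)=\gamma T_k(1+(\lambda+2G)/B)$, where $T_k$ is the Chebyshev polynomial. On $[-2B,-2G]$ its argument lies in $[-1,1]$, which proves part 1.

The polynomial $T_k$ increases on $[1,\infty)$. For $u\in[0,1]$,
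$$T_k(1+u)\ge\tfrac12(1+\sqrt u)^k\ge\tfrac12\,2^{k\sqrt u}.$$
Taking $u=G/B$ proves part 2.

The absolute coefficients of $1+2G/B+2y$ sum to at most $5$. The recurrence $T_{j+1}(u)=2uT_j(u)-T_{j-1}(u)$ then bounds the corresponding sum for $T_k(1+2G/B+2y)$ by $11^k$. Squaring proves part 3. ∎

### A.2 MLE Guarantees

**Lemma 9.** With the step size of Lemma 7, Step 1 satisfies $\mathbb E\|\eta\|_\mu^2\le B\sqrt{d/N}$. For the chosen $N$, it follows that $\|\eta\|_\mu^2\le\varepsilon_0$ with probability at least $1-\delta/3$.

*Proof.* The loss $-\ln P_\theta(s'\mid z)$ is convex in $\theta$, and its gradient has norm at most $2$. Its expected excess over $\theta^\star$ is $\mathbb E_\mu\mathrm{KL}(P_{\theta^\star}\|P_\theta)$. Lemma 7 with $\rho=B\sqrt d$ and Jensen's inequality bound the expectation of this quantity at $\hat\theta$ by $2B\sqrt{d/N}$. Apply Pinsker's inequality, then Markov's. ∎

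### A.3 Guarantees about the Penalty Class

Each of the $2k+2$ blocks of $\Phi$ has $\ell_1$ norm at most $S$ before normalization. Hence $\|\Phi(z)\|_2\le1$, and $|g_w|\le R$ whenever $\|w\|_2\le R$. Also, $G\ge4\ell$ and $1/\gamma\le e^{2\ell}$, so
$$e^{-G}\le\gamma^2\le\frac1{4S}.\tag{1}$$

**Lemma 10 (A valid penalty exists).** If $\|\eta\|_\mu^2\le\varepsilon_0$, there is $w^\star$ with $\|w^\star\|_2\le R$ such that $g^\star=g_{w^\star}$ satisfies
$$\eta(z)\le g^\star(z)+3S\gamma\quad\text{for every }z,\qquad\qquad\Lambda\|g^\star\|_\mu^2\le\varepsilon/10.\tag{2}$$

*Proof.* Define the relative logits
$$\lambda(s')=2\langle\theta^\star,\psi(z,s')\rangle=\ln\frac{P_{\theta^\star}(s'\mid z)}{P_{\theta^\star}(s^\circ\mid z)}\in[-2B,2B],$$
and define $\hat\lambda(s')\le0$ in the same way from $\hat\theta$. Unlikely successors exist only if $G\le B$. Take $p$ from Lemma 8 in that case, and $p=0$ otherwise. Set
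$$g^\star(z)=\sum_{s'\text{ likely}}\frac{(\lambda(s')-\hat\lambda(s'))^2}{\gamma^2}+\sum_{s'\text{ unlikely}}p(\lambda(s'))^2 .$$

*Representation.* This function equals $g_{w^\star}$ for
$$w^\star=S(2k+2)\Big(4\gamma^{-2}(\theta^\star-\hat\theta)^{\otimes2},\ \big(c_j(\theta^\star/B)^{\otimes j}\big)_{j=0}^{2k}\Big).$$
The vector has at most $(2k+2)d^{2k}$ entries. Each is at most $S(2k+2)(16B^2/\gamma^2+121^k)$ in absolute value. Thus $\|w^\star\|_2\le R$.

*Pointwise bound.* If $g^\star(z)\ge1$, there is nothing to prove. Otherwise, every likely successor has $|\lambda-\hat\lambda|\le\gamma$, so $|e^\lambda-e^{\hat\lambda}|\le2\gamma$. Every unlikely successor has $\lambda<-G$ by Lemma 8, so $|e^\lambda-e^{\hat\lambda}|\le e^{-G}\le\gamma$.

For nonzero nonnegative vectors $u,\hat u$, the total variation distance between their normalizations is at most $\|u-\hat u\|_1/\|\hat u\|_1$. Here $\|e^{\hat\lambda}\|_1\ge1$. Therefore $\eta(z)\le3S\gamma$.

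*Size on the data.* Suppose $\eta(z)\le e^{-5G}$.

A likely successor has fitted probability at least $e^{-3G}/S$. Its true probability is therefore within a factor $1\pm Se^{-2G}$ of the fitted one. This applies to $s^\circ$ as well. By (1),
$$|\lambda-\hat\lambda|\le4Se^{-2G}\le e^{-G}\le\gamma^2 .$$

An unlikely successor has true probability at most $2e^{-3G}$, while $s^\circ$ has true probability at least $1/(2S)$. Hence $\lambda\le\ln(4S)-3G\le-2G$, and $|p(\lambda)|\le\gamma$.

Together these give $g^\star(z)\le S\gamma^2$. By Markov's inequality, the remaining $z$ have $\mu$-probability at most $e^{10G}\varepsilon_0$. Thus
$$\Lambda\|g^\star\|_\mu^2\le\Lambda S^2\gamma^4+\Lambda R^2e^{10G}\varepsilon_0\le\frac\varepsilon{360}+\frac\varepsilon{3600}.\qquad∎$$

### A.4 Proof of Main Theorems

*Proof of Theorems 1 and 2.* Condition on an outcome of Step 1 with $\|\eta\|_\mu^2\le\varepsilon_0$, and fix $w^\star$ from Lemma 10. The conditional mean of $f_i(w)$ given the earlier rounds is
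$$\bar f_i(w)=\mathbb E_x[b_i(x)F_x(\sigma_i,w)]+\Lambda\|g_w\|_\mu^2 .$$

On the ball, $|f_i|\le1+2HR+\Lambda R^2\le U:=4\Lambda R^2$ and $\|\nabla f_i\|_2\le4\Lambda R$. The choice of $N$ gives $U\sqrt{3/(\delta N)}\le\varepsilon/10$. Lemma 7 therefore yields
$$\Psi\le\frac1N\sum_if_i(w^\star)+\frac\varepsilon{10}.\tag{3}$$

Next apply Chebyshev's inequality to two martingales, each with increment variances at most $U^2$. With probability at least $1-2\delta/3$,
$$\frac1N\sum_i\big(f_i(w^\star)-\bar f_i(w^\star)\big)\le\frac\varepsilon{10},\qquad\frac1N\sum_i\big(\bar f_i(w_i)-f_i(w_i)\big)\le\frac\varepsilon{10}.\tag{4}$$
We work on this event.

*The statistic $\Psi$ certifies real improvement.* Lemma 6, applied with the fitted occupancies, and (2) give
$$F_x(\pi,w^\star)\le V^\pi(x)-V^{\pi_{\rm ref}}(x)+6HS\gamma$$
for all $x$ and $\pi$. Since $6HS\gamma\le\varepsilon/10$, we obtain $\bar f_i(w^\star)\le J(\pi_i)-J(\pi_{\rm ref})+0.2\varepsilon$. Let $\bar\pi$ be the uniform mixture of the $\pi_i$. Then (3) and (4) give
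$$J(\bar\pi)-J(\pi_{\rm ref})\ge\Psi-0.4\varepsilon.\tag{5}$$
Step 4 outputs $\bar\pi$ only when the right side is nonnegative. This proves Theorem 2.

*Covered improvement makes $\Psi$ large.* Fix $\pi^\dagger$ and $E$ as in Theorem 1, and let $D=\mathbb E[\mathbf 1_E(V^{\pi^\dagger}-V^{\pi_{\rm ref}})]$. Write $g=g_{w_i}$. By the definitions of $\sigma_i$ and $b_i$,
$$\bar f_i(w_i)\ge\mathbb E[\mathbf 1_E(x)F_x(\pi^\dagger,w_i)]+\Lambda\|g\|_\mu^2 .$$

A penalized return lies in an interval of length $1+2HR\le3HR$. Replacing the fitted model by the true one therefore changes $F_x(\pi^\dagger,w_i)$ by at most $3HR(\tau^{\pi^\dagger}(x)+\tau^{\pi_{\rm ref}}(x))$.

For $\pi\in\{\pi^\dagger,\pi_{\rm ref}\}$, Lemma 6 with the true occupancies and the Cauchy–Schwarz inequality give
$$\mathbb E[\mathbf 1_E\tau^\pi]\le H\sqrt{C\varepsilon_0},\qquad\mathbb E[\mathbf 1_E\langle\nu_x^\pi,g\rangle]\le\sqrt C\,\|g\|_\mu .$$
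Consequently,
$$\begin{aligned}\bar f_i(w_i)&\ge D-2H\sqrt C\|g\|_\mu+\Lambda\|g\|_\mu^2-6H^2R\sqrt{C\varepsilon_0}\\&\ge D-\frac{H^2C}\Lambda-\frac\varepsilon{10}=D-0.2\varepsilon .\end{aligned}$$

By (4), $\Psi\ge D-0.3\varepsilon$. If the output is $\bar\pi$, its gain is at least $D-0.7\varepsilon$ by (5). Otherwise $D<0.7\varepsilon$, and the baseline meets the bound. The event used does not depend on $\pi^\dagger$ or $E$.

*Running time.* We have $k\le1+2(B\ell)^{1/3}$. Hence $R$, $N$ and the dimension of $\Phi$ are all $\exp(O(k\ell+G))=\exp(O(G))$. Each round, and each execution of the output, needs only dynamic programming over at most $S$ states with these features. ∎

## B Proofs for Section 4

### B.1 Proof of Proposition 3

*Part 1.* Apply Lemma 6 to an optimal policy and to the policy that is optimal in the fitted model. The suboptimality is at most $2H\sqrt C\|\eta\|_\mu$. Now use the expectation bound in Lemma 9, which holds for every $N$.

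*Part 2.* We use the estimation-to-exploration approach of Foster et al. (2021). Run online gradient descent on the trajectory log-loss, whose gradient has norm at most $2H$.

In each episode, let $\hat\theta$ be the current iterate. After observing $x$, choose $z$ uniformly from the at most $SA$ reachable pairs. Execute a policy $\pi_z$ that maximizes the fitted probability of visiting $z$, and call that probability $\hat p_z$. By Lemma 7, the expected trajectory KL divergence, averaged over $N$ episodes, is at most $2HB\sqrt{d/N}$.

Compare the two models' probabilities of visiting $z$, and of visiting $z$ and then entering a set of successors that attains $\eta(z)$. This gives $\hat p_z\eta(z)\le2\tau^{\pi_z}(x)$. By Lemma 6, every policy $\pi$ then satisfies
$$|V^\pi(x)-\hat V^\pi(x)|\le\sum_z\hat p_z\eta(z)\le2SA\,\mathbb E_z\tau^{\pi_z}(x).$$
Output the optimal policy of a uniformly chosen iterate. By Pinsker's and Jensen's inequalities, its expected suboptimality is at most $4SA(HB\sqrt{d/N})^{1/2}$.

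*Part 3.* Let $\Theta'$ be a $\gamma$-net of $\Theta$ in the supremum norm, so that $\ln|\Theta'|=O(d\ln(B/\gamma))$. Let $w$ range over distributions on $\Theta'$, and use the penalties
$$g_w(z)=\sum_{\theta\in\Theta'}w_\theta\,\mathrm{TV}\big(P_\theta(\cdot\mid z),P_{\hat\theta}(\cdot\mid z)\big).$$
Set $R=1$ and $\varepsilon_0=(\varepsilon/(60\Lambda))^2$. The point mass at the net point nearest $\theta^\star$ has $|g_w-\eta|\le2\gamma$, so it satisfies (2).

In Step 3, use exponential weights on the gradients of $f_i$. Its regret is $O(\Lambda\sqrt{N\ln|\Theta'|})$. Lemma 9, (3) and (4) now hold with polynomial $N$. The performance arguments of Appendix A.4 apply unchanged. ∎

### B.2 A Softmax Gate that Decrypts

Let $\mathrm{Enc}_\kappa(y)$ be an LWE sample with $y\lfloor q/2\rfloor$ added to its last coordinate, as in Regev (2009). Put $m=n\lceil\log_2q\rceil$ and $\zeta=2^{-L}$. The next lemma adapts the quadratic thresholds of Klivans and Sherstov (2009).

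**Lemma 11.** There is a softmax transition from $c\in\mathbb Z_q^{n+1}$ to the outcomes $\mathsf{ok},\mathsf{fail}_0,\dots,\mathsf{fail}_m$, with $d=1+(m+1)^2$ and $B=\Theta(Lm^2)$. Its features do not depend on $\kappa$, and it has parameters with the following properties.

1. Under $\theta_{\rm null}$, the outcome law does not depend on $c$, and $\mathsf{ok}$ has probability at least $1-\zeta$.
2. Under $\theta_\kappa$, the outcome $\mathsf{ok}$ has probability at least $1-\zeta$ for $c\sim\mathrm{Enc}_\kappa(0)$, and at most $\zeta$ for $c\sim\mathrm{Enc}_\kappa(1)$.

*Proof.* Write $c=(a,b)$ with coordinates in $\{0,\dots,q-1\}$. Let $\bar a\in\{0,1\}^m$ list the bits of $a$. Give bit $l$ of $a_i$ the weight $(2^l\kappa_i\bmod q)/q$, and collect these weights in $\omega\in[0,1)^m$. Then
$$Y=\langle\omega,\bar a\rangle+1-b/q\in(0,m+1],\qquad Y\equiv-\frac{b-\langle a,\kappa\rangle}q\pmod1 .$$

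Let $u_j=(\bar a,\ \tfrac12-b/q-j)$ and $v=(\omega,1)$. Then $\langle v,u_j\rangle=Y-j-\frac12$ and $\|u_j\|_1\le2m+1$. With $W=1+(2m+1)^2$, define
$$\phi(c,\mathsf{ok})=0,\qquad\phi(c,\mathsf{fail}_j)=(1,\ u_j\otimes u_j)/W,$$
$$B=100LW,\qquad\theta_\kappa=B\,(0.1,\ -v\otimes v),\qquad\theta_{\rm null}=B\,(-0.06,\ 0).$$
These satisfy the norm constraints of Section 2.

Under $\theta_{\rm null}$, each failure has logit $-6L$. Under $\theta_\kappa$, the outcome $\mathsf{fail}_j$ has logit
$$100L\big(0.1-(Y-j-\tfrac12)^2\big).$$

For large $n$, the noise satisfies $|\xi|\le q/10$ except with probability $2e^{-n^2/300}$. Assume that it does.

- For an encryption of $0$, we have $|Y-j-\frac12|\ge0.4$ for every $j$. All failure logits are then at most $-6L$.
- For an encryption of $1$, we have $|Y-j-\frac12|\le0.2$ for some $j\in\{0,\dots,m\}$. That logit is at least $6L$.

Each error probability is therefore at most $(m+1)e^{-6L}+2e^{-n^2/300}$. This is at most $\zeta$, because $\log_2n\le L\le n$. ∎

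### B.3 Proof of Theorem 4

In both reductions, the distinguisher builds a dataset from its challenge samples and runs the learner for at most $t$ steps. It then executes the output policy once on fresh samples.

**Family I.** The initial state is $c\in\mathbb Z_q^{n+1}$. The action *safe* pays $3/4$. The action *risky* applies the gate and pays $\mathbf 1\{\mathsf{ok}\}$. The baseline always plays *safe*.

In $I_{\rm null}$, the state and logged action are independent and uniform, and the parameter is $\theta_{\rm null}$. Every policy has density ratio at most $2$. Always playing *risky* gains at least $1/4-\zeta$.

In $I_\kappa$, the parameter is $\theta_\kappa$, and $c\sim\mathrm{Enc}_\kappa(y)$ for a fair bit $y$. The behavior policy plays *risky* with probability $\Pr(y=0\mid c)$. It has density ratio $1$ and gain at least $1/8-\zeta$.

*Simulating the data.* Draw a fair bit $y$ and add $y\lfloor q/2\rfloor$ to the last coordinate of a challenge sample. If $y=0$, record *risky* with outcome $\mathsf{ok}$. Otherwise record *safe*.

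By Lemma 11, this trajectory is within total variation $\zeta$ of one from $I_{\rm null}$ when the challenge is uniform. It is within $\zeta$ of one from $I_\kappa$ when the challenge has secret $\kappa$. The whole dataset thus has error at most $2^{L/2}\zeta=o(1)$.

*The test.* Draw a fresh pair $(y,c)$ in the same way and run $\hat\pi$ on $c$. Let
$$Z=(y-\tfrac14)\,\mathbf 1\{\hat\pi\text{ plays risky}\},$$
and accept with probability $Z+1/4$.

For a uniform challenge, $y$ is independent of $c$, so $\mathbb E[Z\mid\hat\pi]=\frac14\Pr(\text{risky}\mid\hat\pi)$. This is nonnegative and at least the gain in $I_{\rm null}$. Condition 1 gives $\mathbb EZ\ge0.81\Delta-o(1)$.

For an LWE challenge, Lemma 11 shows that the gain in $I_\kappa$ is at most $-\mathbb E[Z\mid\hat\pi]+\zeta$. Moreover, $\mathbb E[Z\mid\hat\pi]\le3/8=1.5\Delta$ always. Condition 2 gives $\mathbb EZ\le0.1\Delta+0.15\Delta+o(1)$.

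The advantage is at least $0.56\Delta-o(1)>1/10$.

**Family II.** At step $h\le L$, the state is $(c;c_h,\dots,c_L)$. It consists of a current ciphertext and a list of spares. There are two deterministic actions:

- *keep* moves to $(c;c_{h+1},\dots,c_L)$ and pays $\Delta$;
- *swap* moves to $(c_h;c_{h+1},\dots,c_L)$ and pays $0$.

At step $L+1$, both actions apply the gate to the current ciphertext, and $\mathsf{ok}$ pays $2\Delta$. Since $\Delta=1/(L+2)$, returns are at most $1$. Each initial state leads to at most $H^2+m+2$ states. Logging is uniform, and the baseline swaps at step $1$ and keeps afterwards.

In $I_{\rm null}$, all ciphertexts are independent and uniform, and the parameter is $\theta_{\rm null}$. Under any fixed action sequence, the state at each step is uniform. The baseline and the always-keep policy therefore have density ratio at most $2$, and the latter gains $\Delta$. Under an arbitrary policy, the current ciphertext at step $h$ is one of $h$ original ciphertexts. A union bound over this choice bounds the density ratio by $2H$.

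In $I_\kappa$, the parameter is $\theta_\kappa$, the initial current ciphertext encrypts $1$, and the spares independently encrypt $0$. From step $2$ onward, the behavior policy has swapped with probability at least $1/2$. Conditional on this, its state law equals the baseline's. Thus the baseline has density ratio at most $4$.

*Simulating the data.* Take $L+1$ challenge samples and shift the first by $\lfloor q/2\rfloor$ as before. Play uniform actions and record the outcome $\mathsf{ok}$. The probability of never swapping is $2^{-L}$. For either kind of challenge, the total variation error per trajectory is therefore at most $2\zeta$. The error for the dataset is $o(1)$.

*The test.* Run $\hat\pi$ for $L$ steps from a fresh initial state, and accept if it never swaps. Let $\alpha$ be the acceptance probability given $\hat\pi$.

In every instance, the baseline has value at least $(L+1-2\zeta)\Delta$, and a trajectory containing a swap earns at most $(L+1)\Delta$. A trajectory without a swap earns $L\Delta$ plus the gate's payment. By Lemma 11,
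$$\text{gain in }I_{\rm null}\le(\alpha+2\zeta)\Delta,\qquad\text{gain in }I_\kappa\le(-\alpha+4\zeta)\Delta,$$
where $\alpha$ is evaluated in the respective instance.

By condition 1, a uniform challenge is accepted with probability at least $0.81-o(1)$. By condition 2, an LWE challenge is accepted with probability at most $0.2+o(1)$. The advantage exceeds $1/10$. ∎

### B.4 Proof of Corollary 5

By the coverage statements in Theorem 4, either guarantee implies its conditions 1 and 2.

Take $L=n$, so that $B=\Theta(n^3\log^2n)$ and all other parameters are polynomial in $n$. A learner running in time $t\le2^{n/2}$ reads at most $2^{L/2}$ trajectories. It therefore yields a distinguisher running in time $t\cdot\mathrm{poly}(n)$. Standard LWE rules out polynomial $t$, and exponential LWE gives
$$t\ge2^{\tilde\Omega(n)}=\exp\big(\tilde\Omega(B^{1/3})\big).$$

If the learner uses polynomially many trajectories, take $L$ to be a sufficiently large constant multiple of $\log n$. Then $B=\Theta(n^2\log^3n)$, and the same argument gives $t\ge\exp(\tilde\Omega(B^{1/2}))$. ∎
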